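# The number of orderings of a random Bayesian network is asymptotically log-normal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random Bayesian network of Chen and Pearl, a directed acyclic graph (DAG) $G$ with $n$ nodes and at most $k$ parents per node has probability proportional to $n_G$, the number of its topological orderings. We ask how this weight is distributed for the network that is actually drawn. For every fixed $k\ge1$, we prove that $\ln(n!/n_G)$ is asymptotically normal, with mean $c_kn+o(n)$ and variance $\sigma_k^2n+o(n)$, where $\sigma_k>0$. We also express $c_k$ through an explicit random tree. The same limit theorem, with other constants, holds for Barak–Erdős DAGs with edge probability $\lambda/n$ and fixed $\lambda>0$. The main tool applies to every DAG: both $\ln(n!/n_G)$ and a uniformly random topological ordering can be approximated from neighborhoods of bounded radius, up to an explicit error caused by nodes that have many descendants or a descendant with many parents.

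## 1 INTRODUCTION

A common way to generate a Bayesian network (BN) at random is to order the nodes and let each node choose at most $k$ earlier nodes as parents. This is an order-modular prior (Friedman and Koller, 2000). Chen and Pearl (2014) proposed it as a model of large BNs, estimated several expectations in it, and left variances for future work. The model weights a DAG $G$ by its number $n_G$ of topological orderings. This weight is a known source of bias in structure learning (Ellis and Wong, 2008), and computing it is #P-complete for general DAGs (Brightwell and Winkler, 1991). How large is the weight of a random BN, and how much does it vary from one draw to the next?

In this paper, we show that for fixed $k$ the variable $\ln(n!/n_G)$, centered at its mean, has Gaussian fluctuations of exact order $\sqrt n$. The mean is $c_kn+o(n)$, where $c_k$ is given by a formula and lies between $\ln(k+1)$ and $1+\frac12+\dots+\frac1k$. As consequences, we find the entropy of the prior up to $o(n)$, and show that the prior is far from the uniform distribution on every set of DAGs. The proofs rest on a locality theorem for topological orderings of arbitrary DAGs, given in Section 5. Section 8 extends the limit theorem to the model of Barak and Erdős (1984) with edge probability $\lambda/n$.

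The closest earlier result is that of Alon et al. (1994), who proved log-normality of $n_G$ in the Barak–Erdős model with constant edge probability. Bollobás and Brightwell (1997) extended it to edge probabilities of order $1/\ln n$. Both proofs cut the DAG at nodes that are comparable to all others, a decomposition that is unavailable in our sparse models. For random recursive trees, which correspond to $k=1$, there is a product formula for $n_G$, and log-normality follows from Holmgren and Janson (2015). For sparse DAGs with undirected cycles, the results we know concern the size of $n_G$ and not its fluctuations. Łuczak et al. (2019) estimate $\ln n_G$ to within $O(n\ln\ln n)$ for preferential attachment. The volume formula of Gamarnik and Ramanan (2019) gives the limit of $n^{-1}\ln(n!/n_G)$ for regular two-layer DAGs of growing girth.

## 2 THE MODEL

We use the model of Chen and Pearl (2014) in the following equivalent form. Throughout, $k\ge1$ is fixed and $n\to\infty$.

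**Definition 1.** *(Random Bayesian Network)* Order a set $V$ of $n$ nodes uniformly at random. Independently for each $j$, the node in position $j$ chooses its parent set $S_j$ uniformly among the $s_j=\sum_{i=0}^k\binom{j-1}{i}$ sets of at most $k$ earlier nodes. The resulting DAG on $V$, with the ordering forgotten, is $G_{n,k}$.

For any DAG $G$ with $n$ nodes, let $F(G)=\ln(n!/n_G)$. If $G$ has indegree at most $k$, then

$$P(G_{n,k}=G)=\frac{n_G}{n!\,s_1\cdots s_n}=\frac{e^{-F(G)}}{s_1\cdots s_n}.\tag{1}$$

For example, when $n=3$ and $k=2$, the chain $X\to Y\to Z$ has probability $1/48$, while the fork $X\leftarrow Y\to Z$ has probability $2/48$. Our main theorem describes such differences for large $n$. Write $F_n=F(G_{n,k})$.

**Theorem 1.** *(Log-Normality)* *For each $k\ge1$ there is a constant $\sigma_k\in(0,\infty)$ such that $\operatorname{Var}(F_n)/n\to\sigma_k^2$, and $(F_n-E[F_n])/\sqrt n$ converges in distribution to $N(0,\sigma_k^2)$.*

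The mean is described by a tree that represents the surroundings of a typical node.

**Definition 2.** *(Limit Tree)* The directed tree $T$ is grown from a root whose *time* is uniform on $(0,1)$. Independently, each node with time $x$ receives:

- new parents with independent uniform times in $(0,x)$, numbering $k-1$ if the node was created as a child, and $k$ otherwise;
- new children whose times form a Poisson process of intensity $k/y$ on $(x,1)$.

Let $M(t)$ be the conditional probability that the root has time at most $t$, given the rooted directed tree without its times.

**Theorem 2.** *(Expected Value)* *For each $k\ge1$, $E[F_n]/n$ converges to*

$$c_k=-E\Big[\ln\int_0^1M_1(t)\cdots M_k(t)\,dt\Big],$$

*where $M_1,\dots,M_k$ are independent copies of $M$. Moreover, $\ln(k+1)\le c_k\le\sum_{i=1}^k1/i$.*

Since $s_j\sim j^k/k!$, Theorem 2 and (1) show that the entropy of $G_{n,k}$ is

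$$kn\ln n-(k+\ln k!-c_k)\,n+o(n).$$

By Theorem 1, the log prior odds of two independent draws have order $\sqrt n$. In addition, the total variation distance from $G_{n,k}$ to the uniform distribution on any set of DAGs tends to 1. Indeed, if the set has $m$ elements, the two distributions overlap by at most $P(|F_n+\sum_j\ln s_j-\ln m|\le t)+2e^{-t}$. This tends to zero for $t=n^{1/4}$.

## 3 MATHEMATICAL TOOLS

In this section, we represent orderings by Gaussian vectors and state the published results that we use. We write $\nu[f]$ for the mean of $f$ under $\nu$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^V$, and define

$$C_G=\{g: g_u\le g_v\text{ for every edge }u\to v\},\qquad \mu_G=\gamma(\,\cdot\mid C_G).$$

The cone $C_G$ is convex, and $\gamma(C_G)=e^{-F(G)}$. Sorting a sample of $\mu_G$ gives a uniform topological ordering. Call $x_v=\Phi(g_v)$ the *time* of $v$, where $\Phi$ is the standard normal distribution function. Under $\mu_G$, the times are uniform on the order polytope $C_G\cap[0,1]^V$ (Stanley, 1986).

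We generate the ordering in Definition 1 by sorting $g\sim\gamma$. By Bayes' rule,

$$\text{given }G_{n,k}=G,\text{ the vector }g\text{ has distribution }\mu_G.\tag{2}$$

We often name nodes by their positions, but conditioning on $G$ never reveals the positions.

Let $W(\mu,\nu)^2$ be the minimum of $E|g-g'|^2$ over couplings of $g\sim\mu$ and $g'\sim\nu$. If $\nu$ has a log-concave density with respect to $\gamma$, possibly vanishing outside a convex set, then

$$W\big(\nu(\,\cdot\mid A),\nu\big)^2\le-2\ln\nu(A)\tag{3}$$

for every event $A$ of positive probability. This is the inequality of Talagrand (1996), transferred from $\gamma$ to $\nu$ by the contraction theorem of Caffarelli (2000).

Next let $\nu$ have Lebesgue density proportional to $e^{-U}$ on $\mathbb R^n$, where $U$ is 1-strongly convex, $\nabla U$ is $\Lambda$-Lipschitz, and $\nabla U(0)=0$. Integration by parts gives $\nu[|g|^2]\le\nu[\langle g,\nabla U\rangle]=n$. The Langevin algorithm starts at $y^0=0$ and sets

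$$y^{m+1}=y^m-\eta\nabla U(y^m)+\sqrt{2\eta}\,\zeta^m,$$

where the $\zeta^m$ are independent standard Gaussian vectors. For $0<\eta\le1/\Lambda$, Theorem 1 of Dalalyan and Karagulyan (2019) gives

$$W(\operatorname{law}(y^m),\nu)\le\big((1-\eta)^m+2\Lambda\sqrt\eta\,\big)\sqrt n.\tag{4}$$

We also use three standard facts.

- If $Y$ is a function of independent inputs, and $Y^{(i)}$ is obtained by resampling input $i$, then $\operatorname{Var}Y\le\frac12\sum_iE(Y-Y^{(i)})^2$. This is the Efron–Stein inequality (Steele, 1986).
- If a martingale difference array satisfies $E[\max_jX_{nj}^2]\to0$, and $\sum_jX_{nj}^2\to\sigma^2$ in probability, then $\sum_jX_{nj}$ converges in distribution to $N(0,\sigma^2)$ (McLeish, 1974).
- If $a_1,\dots,a_n\ge0$ are bounded, the $\sigma$-fields $\mathcal G_j$ increase, and $A_j=E[a_j\mid\mathcal G_j]$, then

$$\Big\|\sum_jA_j\Big\|_2\le2\,\Big\|\sum_ja_j\Big\|_2.\tag{5}$$

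The last fact follows from $E(\sum_jA_j)^2\le2\sum_{j\le l}E[A_ja_l]$ and the Cauchy–Schwarz inequality.

## 4 BASIC PROPERTIES

In this section, we collect facts about descendants and neighborhoods. We count a node among its own descendants, and write $d(v)$ for the number of descendants of $v$. The letter $J$ denotes an independent uniformly chosen node.

### 4.1 Descendants

Every DAG satisfies the hook inequality (Björner and Wachs, 1989)

$$F(G)\le\sum_v\ln d(v).\tag{6}$$

To see this, sum over the parentless nodes $u$ and use induction:

$$n_G=\sum_un_{G-u}\ge\frac{(n-1)!\sum_ud(u)}{\prod_vd(v)}\ge\frac{n!}{\prod_vd(v)}.$$

Next replace $x_w$ by $t+(1-t)x_w$ for every descendant $w$ of $v$. This maps the order polytope into its part where $x_v\ge t$, so $\mu_G(x_v\ge t)\ge(1-t)^{d(v)}$. Hence the position of $v$ satisfies

$$\mu_G[\operatorname{pos}(v)]=(n+1)\,\mu_G[x_v]\ge\frac{n+1}{d(v)+1}.\tag{7}$$

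In $G_{n,k}$, a given earlier node belongs to $S_j$ with probability at most $k/(j-1)$. Therefore

$$E[d(i)]\le\prod_{j=i+1}^n\Big(1+\frac k{j-1}\Big)\le(n/i)^k,$$

and Jensen's inequality gives $E[d(J)^{1/(2k)}]\le2$. The number of children of $i$ is a sum of independent indicators with total mean at most $k(1+\ln(n/i))$. Consequently

$$\text{each moment of }\ln d(J)\text{ and of }\deg(J)\text{ is bounded uniformly in }n.\tag{8}$$

### 4.2 Neighborhoods

Distances ignore edge directions. The *ball* $B_r(v)$ consists of $v$ and all edges with an end at distance at most $r-1$ from $v$, together with their ends. Its *shape* is its isomorphism class as a rooted directed graph.

An *$r$-local function* $\phi(v)$ is a function of this shape. An *$r$-local rule* attaches i.i.d. random labels to the nodes, and outputs at each $v$ a number $\hat g_v$ determined by the shape of $B_r(v)$ and the labels on it.

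The following lemma is of a familiar type (compare Berger et al., 2014). Its proof is in the Appendix.

**Lemma 1.** *Fix $r$.*

*(a) In $G_{n,k}$, the $r$-balls around a fixed number of independent uniform nodes are disjoint with probability tending to 1. Together with their times, they converge in distribution to the $r$-balls around the roots of independent copies of $T$.*

*(b) Let $G'$ be obtained from $G=G_{n,k}$ by resampling $S_j$ for all $j>J$. The shapes of $B_r(J)$ in $G$ and in $G'$ converge jointly in distribution. The same holds if $S_J$ is also resampled.*

## 5 LOCALITY ANALYSIS

In this section, $G$ is an arbitrary DAG with $n$ nodes. Given an integer $D\ge2$, call $v$ *heavy* if $d(v)>D$ or if some descendant of $v$ has more than $D$ parents. Let $A$ be the set of heavy nodes, and let

$$R_D(G)=\sum_{v\in A}\ln d(v)+\ln\binom n{|A|}.$$

**Theorem 3.** *(Locality)* *For all $D\ge2$ and $\varepsilon\in(0,1)$, there are a radius $r$ bounded by a polynomial in $D/\varepsilon$, a bounded $r$-local function $\phi$, and an $r$-local rule $\hat g$ such that every DAG $G$ satisfies*

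$$\Big|F(G)-\sum_v\phi(v)\Big|\le\varepsilon n+R_D(G),\qquad W(\mu_G,\operatorname{law}(\hat g))^2\le\varepsilon n+4R_D(G).$$

To prove it, we detach the heavy nodes, replace the constraints of $C_G$ by a convex penalty, and run the Langevin algorithm for a number of steps that does not depend on $n$.

### 5.1 Detaching the Heavy Nodes

Let $H$ be obtained from $G$ by deleting all edges with a heavy end. In $H$, each node has at most $D$ parents and $D$ descendants. So $H$ has maximum degree at most $2D$ and at most $Dn$ edges, and $F(H)\le n\ln D$ by (6).

Parents of heavy nodes are heavy. Hence any topological ordering of $G[A]$ followed by one of $G-A$ is a topological ordering of $G$. Thus $n_G\ge n_{G[A]}\,n_{G-A}$. Applying (6) to $G[A]$, and using $F(G-A)=F(H)$, we get

$$F(H)\le F(G)\le F(H)+R_D(G).\tag{9}$$

### 5.2 Softening the Constraints

For $b\ge0$, define

$$Q(g)=\frac12\sum_{u\to v\text{ in }H}(g_u-g_v)_+^2,\qquad \Psi(b)=-\ln\gamma[e^{-bQ}],$$

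and let $\nu_b$ have density $e^{\Psi(b)-bQ}$ with respect to $\gamma$. Since $Q$ vanishes on $C_H$, we have $\Psi(b)\le F(H)$. We show that this is nearly an equality at $b=\beta$, where $\theta=\varepsilon/(3D)$ and $\beta=(D/\theta)^2$.

Give the edges of $H$ independent variables $\xi_e\ge0$ such that $\xi_e^2/2$ is standard exponential. Then $P(\xi_e\ge s\sqrt\beta)=e^{-\beta s_+^2/2}$, so

$$e^{-\Psi(\beta)}=E_\xi\,\gamma\{g: g_u-g_v\le\xi_{uv}/\sqrt\beta\text{ for all }u\to v\text{ in }H\}.\tag{10}$$

Let $h_v$ be the maximum of $\sum_e\xi_e/\sqrt\beta$ over directed paths of $H$ ending at $v$, including the empty path. Every edge satisfies $h_v-h_u\ge\xi_{uv}/\sqrt\beta$. Hence the event in (10) implies $g+h\in C_H$.

A directed path has fewer than $D$ edges, and each edge lies on the maximizing path of at most $D$ nodes. By Cauchy–Schwarz, $|h|^2\le D^2|\xi|^2/\beta=\theta^2|\xi|^2$. A change of variables and Hölder's inequality now give

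$$\gamma(C_H-h)=\int_{C_H}e^{\langle h,g\rangle-|h|^2/2}\,d\gamma\le\gamma(C_H)^{1-\theta}e^{|h|^2/(2\theta)}\le\gamma(C_H)^{1-\theta}e^{\theta|\xi|^2/2}.$$

Since $E[e^{\theta\xi_e^2/2}]=1/(1-\theta)\le e^{2\theta}$, we obtain

$$\Psi(\beta)\ge(1-\theta)F(H)-2\theta Dn\ge F(H)-\varepsilon n.$$

Together with (9), this yields

$$0\le F(G)-\Psi(\beta)\le\varepsilon n+R_D(G).\tag{11}$$

The penalty $Q$ is convex and vanishes on $C_G$. Therefore $\mu_G=\nu_\beta(\,\cdot\mid C_G)$ and $\nu_\beta(C_G)=e^{\Psi(\beta)-F(G)}$. By (3),

$$W(\mu_G,\nu_\beta)^2\le2\varepsilon n+2R_D(G).\tag{12}$$

### 5.3 Local Sampling

For $0\le b\le\beta$, the function $U=|g|^2/2+bQ$ satisfies the assumptions of (4) with $\Lambda=1+4D\beta$. Set

$$\delta=\frac{\varepsilon}{6D\beta},\qquad\eta=\Big(\frac\delta{4\Lambda}\Big)^2,\qquad m=\lceil\eta^{-1}\ln(2/\delta)\rceil.$$

Let $y(b)$ be the output of $m$ Langevin steps. By (4), $W(\operatorname{law}(y(b)),\nu_b)\le\delta\sqrt n$.

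Each step updates a node from its neighbors in $H$, and $B_D(v)$ determines whether $v$ is heavy. Thus, with $r=m+D+1$, the vector $y(b)$ is the output of an $r$-local rule, and

$$\phi(v)=\frac12\int_0^\beta\sum_{u:\,u\to v\text{ in }H}E\big[(y_u(b)-y_v(b))_+^2\big]\,db$$

is an $r$-local function. It takes finitely many values, because the degrees of $H$ are bounded.

The function $\sqrt Q$ is $\sqrt{2D}$-Lipschitz and vanishes at 0, and $\nu_b[|g|^2]\le n$. Hence

$$\big|\nu_b[Q]-E[Q(y(b))]\big|\le2D\delta(2+\delta)n\le\varepsilon n/\beta.$$

Since $\Psi(\beta)=\int_0^\beta\nu_b[Q]\,db$, it follows that $|\Psi(\beta)-\sum_v\phi(v)|\le\varepsilon n$.

Take $\hat g=y(\beta)$. By (11) and (12), the two errors in Theorem 3 are at most $2\varepsilon n+R_D(G)$ and $6\varepsilon n+4R_D(G)$. Replacing $\varepsilon$ by $\varepsilon/6$ proves the theorem. ∎

### 5.4 Approximation Error

Consider any sequence of DAGs, random or not, in which the shape of $B_r(J)$ converges in distribution for every $r$, and $\ln d(J)$ is uniformly integrable. By (8) and Lemma 1, this includes $G_{n,k}$.

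If $v$ is heavy and $d(v)\le K\le D$, then $B_K(v)$ has more than $D$ nodes. Hence $\limsup_nP(J\in A)\to0$ as $D\to\infty$. Uniform integrability then controls the first term of $R_D$. The second term is at most $n$ times the binary entropy of $|A|/n$, which is a concave function. Therefore

$$\lim_{D\to\infty}\limsup_{n\to\infty}E[R_D(G)]/n=0.$$

Also $E[\phi(J)]$ converges for every bounded local function $\phi$. Theorem 3 thus has the following consequence.

**Corollary 1.** *For such a sequence, $E[F(G)]/n$ converges to a limit that depends only on the limiting distributions of the shapes. Moreover, for every $\varepsilon>0$ there is a local rule $\hat g$ that can be coupled with $g\sim\mu_G$, given $G$, so that for all large $n$,*

$$E|g-\hat g|^2\le\varepsilon n.\tag{13}$$

Uniform integrability cannot be dropped. A directed path on $\lfloor n/\ln n\rfloor$ nodes, together with isolated nodes, has the same limiting shapes as the edgeless DAG, but has $F(G)/n\to1$.

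## 6 EXPECTATION ANALYSIS

In this section, we prove Theorem 2 by adding one node at a time, as in the cavity method (Aizenman et al., 2003).

Up to relabeling, $G_{n+1,k}$ is obtained from $G=G_{n,k}$ by adding a childless node whose parent set $S$ is uniform among the sets of at most $k$ nodes. Let $f=1-\max_{u\in S}x_u$, where the empty maximum is 0. Integrating out the time of the new node multiplies the volume of the order polytope by

$$Z_n=\mu_G[f]=E[f\mid G,S].$$

The second equality is (2). Hence $E[F_{n+1}]-E[F_n]=-E[\ln Z_n]$.

Given $S$, the variable $-\ln f$ is the maximum of at most $k$ independent standard exponentials. By Jensen's inequality,

$$0\le-\ln Z_n\le E[-\ln f\mid G,S].\tag{14}$$

So $\ln Z_n$ is bounded in $L^2$. It therefore suffices to show that $Z_n$ converges in distribution to $Z=\int_0^1M_1\cdots M_k\,dt$.

Up to an event of probability $o(1)$, we may take $S=\{v_1,\dots,v_k\}$ with independent uniform $v_i$. Let $Z_{n,r}$ be the conditional expectation of $f$ given the shapes of the balls $B_r(v_i)$. It is the best $L^2$ approximation of $Z_n$ by a function of these shapes.

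Take $\hat g$ from (13), and let $r$ be at least its radius. Let $\hat f$ be $f$ computed from $\hat g$ instead of $g$. Then $E(f-\hat f)^2\le k\varepsilon$. When the balls are disjoint, $E[\hat f\mid G,v_1,\dots,v_k]$ is a function of their shapes. Thus $E(Z_n-Z_{n,r})^2\le k\varepsilon+o(1)$, and so

$$\lim_{r\to\infty}\limsup_{n\to\infty}E(Z_n-Z_{n,r})^2=0.$$

Now $f=\int_0^1\prod_i\mathbf 1\{x_{v_i}\le t\}\,dt$, and there are countably many shapes. By Lemma 1(a), $Z_{n,r}$ converges in distribution to $\int_0^1\prod_iM_{i,r}(t)\,dt$, where $M_{i,r}$ is defined like $M_i$ but conditions only on the shape of the $r$-ball. By martingale convergence, this integral tends to $Z$ in $L^1$ as $r\to\infty$. Hence $Z_n\to Z$ in distribution. The increments of $E[F_n]$ therefore tend to $c_k$, and so does $E[F_n]/n$.

Finally, $E[Z]=1/(k+1)$ gives the lower bound on $c_k$ by Jensen's inequality. Taking expectations in (14) gives the upper bound. ∎

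## 7 VARIANCE ANALYSIS

In this section, we prove Theorem 1. We follow the martingale scheme of Kesten and Lee (1996) and Penrose and Yukich (2001), which requires control of the contribution of a single node. Theorem 3 alone does not give this control, since its error is of order $n$.

Let $G=G_{n,k}$, let $G^v$ be $G$ without the edges into $v$, and let

$$\Delta_v=F(G)-F(G^v)\ge0.$$

Let $\mathcal F_j$ be generated by $S_1,\dots,S_j$, viewed as sets of positions. Since $F(G^j)$ does not depend on $S_j$,

$$F_n-E[F_n]=\sum_{j=1}^nX_j,\qquad X_j=E[\Delta_j\mid\mathcal F_j]-E[\Delta_j\mid\mathcal F_{j-1}].\tag{15}$$

### 7.1 Moments of the Contribution

Fix $v\in V$. For a set $S$ of at most $k$ other nodes, let $q(S)$ be the probability under $\mu_{G^v}$ that all of $S$ precedes $v$. By (1), given $G^v$, the parent set of $v$ equals $S$ with probability proportional to $q(S)$. In that case $e^{\Delta_v}=1/q(S)$. Consequently

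$$E[e^{\Delta_v}\mid G^v]\le\frac{s_n}{\sum_Sq(S)}=\frac{s_n}{\mu_{G^v}[s_{\operatorname{pos}(v)}]}.$$

The number $s_j$ lies between two positive constant multiples of $j^k$. By Jensen's inequality and (7), the right side is $O(d(v)^k)$, where $d(v)$ is the same in $G$ and in $G^v$. Thus $E[e^{\Delta_v-k\ln d(v)}]=O(1)$. With (8), this gives

$$E[\Delta_J^4]=O(1).\tag{16}$$

### 7.2 Locality of the Contribution

**Lemma 2.** *For every $\varepsilon>0$, there is a local function $\psi$, nonzero on only finitely many shapes, such that $E(\Delta_J-\psi(J))^2\le\varepsilon$ for all large $n$.*

*Proof.* Let $\partial v$ be the set of nondescendants of $v$ that have a child among the descendants of $v$. Fix the coordinates $g_{\partial v}$, and give the descendants independent standard Gaussian coordinates. Let $z(g_{\partial v})$ be the probability that these satisfy the constraints of all edges into descendants. Define $z^v(g_{\partial v})$ in the same way for $G^v$.

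Both functions are continuous and positive, so $\rho=z^v/z$ is continuous. No edge leaves the set of descendants. Integrating them out therefore gives

$$\mu_G[\rho\chi]=e^{\Delta_v}\,\mu_{G^v}[\chi]\tag{17}$$

for every nonnegative function $\chi$ of $g_{\partial v}$.

Take $\chi=(1-|g_{\partial v}|^2/N)_+$. The measure $\mu_G$ is $\mu_{G^v}$ conditioned on an event of probability $e^{-\Delta_v}$. By (3), $W(\mu_G,\mu_{G^v})^2\le2\Delta_v$, and hence

$$0\le1-\mu_{G^v}[\chi]\le\frac{\mu_{G^v}[|g_{\partial v}|^2]}N\le\frac{2\mu_G[|g_{\partial v}|^2]+4\Delta_v}N.\tag{18}$$

Call $v$ *regular* if $d(v)\le K$ and $B_{2K}(v)$ has at most $K'$ nodes. This is a local property. By (8) and Lemma 1, we can choose $K$ and then $K'$ so that $J$ is regular with probability as close to 1 as we wish.

For regular $v$, the set $\partial v$ lies within distance $K$ of $v$. So each node belongs to $\partial v$ for at most $K'$ regular nodes $v$. For every random vector $a\in\mathbb R^V$ such that $(G,a)$ is independent of $J$, it follows that

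$$E\big[|a_{\partial J}|^2;\,J\text{ regular}\big]\le K'\,E|a|^2/n.\tag{19}$$

First take $a=g$, for which $E|g|^2=n$. By (2) and (16)–(19), on the event that $J$ is regular, $e^{\Delta_J}-\mu_G[\rho\chi]$ tends to zero in probability as $N\to\infty$, uniformly in $n$.

Next fix $N$ and take $a=g-\hat g$, with $\hat g$ from (13). For regular $v$, the function $\rho\chi$ is, up to relabeling, one of finitely many continuous functions with compact support. By (19), on the event that $J$ is regular, we can make $\mu_G[\rho\chi]$ arbitrarily close in $L^1$ to $E[(\rho\chi)(\hat g_{\partial J})\mid G,J]$. On that event, the latter is a local function of $J$.

Thus $e^{\Delta_J}$ is approximated arbitrarily well in probability by local functions, for all large $n$. The map $t\mapsto\ln\max(1,t)$ is 1-Lipschitz, so the same holds for $\Delta_J$.

To obtain the $L^2$ statement, use (16) to choose $\tau$ such that $\Delta_J-\min(\Delta_J,\tau)$ is small in $L^2$. Approximate $\min(\Delta_J,\tau)$ by a local function with values in $[0,\tau]$. Finally, use Lemma 1 to set this function to zero outside a finite set of shapes of probability close to 1. ∎

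### 7.3 Convergence of the Variance

Take $\psi$ from Lemma 2, with radius $r$. Define $\tilde X_j$ as in (15) with $\psi(j)$ in place of $\Delta_j$, and let $Y=\sum_j\tilde X_j^2$. Constants in this subsection may depend on $\psi$.

First we bound the variance of $Y$. Replace $S_i$ by an independent copy $S_i'$, and let $a_j$ be the absolute change in $\psi(j)$. If $a_j\ne0$, then in one of the two graphs $B_r(j)$ has bounded size, and an end of a changed edge lies within distance $r-1$ of $j$. So $j$ is reached from that end by a path of length less than $r$ whose nodes have bounded degree. Hence

$$\sum_ja_j=O(1+|S_i|+|S_i'|).$$

Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $S_i'$. The change in $\tilde X_j$ is at most $E[a_j\mid\mathcal G_j]+E[a_j\mid\mathcal G_{j-1}]$, and $\tilde X_j$ is bounded. By (5), the change in $Y$ has second moment $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}Y=O(n)$.

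Next consider the mean. We have

$$E[\tilde X_j^2]=E\big(E[\psi(j)\mid\mathcal F_j]\big)^2-E\big(E[\psi(j)\mid\mathcal F_{j-1}]\big)^2.$$

Each term on the right is the expected product of the values of $\psi(j)$ in $G$ and in one of the resampled graphs of Lemma 1(b). Averaging over $j$ shows that $E[Y]/n$ converges. Hence $\sqrt{Y/n}$ converges in $L^2$ to a constant.

Finally, taking a martingale difference is an orthogonal projection in $L^2$. For large $n$, it follows that

$$E\bigg(\sqrt{\frac1n\sum_jX_j^2}-\sqrt{\frac Yn}\bigg)^2\le\frac1n\sum_jE(X_j-\tilde X_j)^2\le E(\Delta_J-\psi(J))^2\le\varepsilon.$$

Since $\varepsilon$ is arbitrary, there is a constant $\sigma_k\ge0$ such that

$$\frac1n\sum_jX_j^2\to\sigma_k^2\quad\text{in }L^1.\tag{20}$$

In particular, $\operatorname{Var}(F_n)/n\to\sigma_k^2$.

### 7.4 Positivity of the Variance

Fix $j$ and condition on $\mathcal F_{j-1}$. A *move* changes a possible parent set $S$ of $j$ into $S'$ by replacing some $a\in S$ with a child $b$ of $a$, where $b<j$ and $b\notin S$. The sets $S$ and $S'$ are equally likely.

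Whatever the later parent sets are, the move intersects $C_G$ with $\{g_b\le g_j\}$, because $g_a\le g_b$ already holds. So it increases $F$ by

$$-\ln\mu_G(g_b\le g_j)\ge\mu_G(g_j<g_b).$$

Write $X_j(S)$ for the value of $X_j$ when $S_j=S$. Averaging over the later parent sets gives

$$E[\mu_G(g_j<g_b)\mid\mathcal F_{j-1},S_j=S]\le|X_j(S)|+|X_j(S')|.$$

Let $N_j$ be the number of moves that start or end at $S_j$. Multiply the last inequality by $P(S_j=S)$, sum over all moves and all $j$, and take expectations. This gives

$$E\sum_j\sum_{\text{moves from }S_j}\mu_G(g_j<g_b)\le E\sum_j|X_j|N_j.\tag{21}$$

Each move counted by $N_j$ corresponds to a path $j\leftarrow a\to b$ or $j\leftarrow b\leftarrow a$. So $N_j\le\sum_{u\in S_j}\deg(u)$, and the Cauchy–Schwarz and Young inequalities give $\sum_jN_j^2\le\sum_v\deg(v)^4$. By (8), the right side of (21) is $O\big(\sqrt{n\operatorname{Var}F_n}\big)$.

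We now bound the left side from below. Let $\mathcal P$ be the set of ordered pairs $(b,v)$ of distinct childless nodes with a common parent. For such a pair, let $I_{bv}$ indicate that, in the generating ordering, $b$ comes before $v$ but after all parents of $v$. Let $\pi_{bv}=E[I_{bv}\mid G]$.

Exchanging $b$ and $v$ in such an ordering gives another topological ordering, and this map is injective. By (2), $\mu_G(g_v<g_b)\ge\pi_{bv}$. Each pair with $I_{bv}=1$ also supplies a move. Thus the left side of (21) is at least

$$E\sum_{\mathcal P}I_{bv}\pi_{bv}=E\sum_{\mathcal P}\pi_{bv}^2\ge\frac{\big(E\sum_{\mathcal P}I_{bv}\big)^2}{E|\mathcal P|}.$$

By (8), the denominator is $O(n)$. In $T$, the following event has positive probability: the root is childless with time above $2/3$, its parents have times below $1/3$, and one of them has a childless child with time in $(1/3,2/3)$. By Lemma 1(a), $E\sum_{\mathcal P}I_{bv}=\Omega(n)$.

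So the left side of (21) is $\Omega(n)$. It follows that $\operatorname{Var}F_n=\Omega(n)$, that is, $\sigma_k>0$.

### 7.5 The Limit Distribution

By (16), $\sum_jE[X_j^4]=O(n)$, and so $E[\max_jX_j^2]/n=O(n^{-1/2})$. Together with (20), this verifies McLeish's conditions for $X_j/\sqrt n$. By (15), Theorem 1 follows. ∎

## 8 SPARSE BARAK–ERDŐS GRAPHS

In this section, we apply the same proof to the model in which the nodes are ordered at random and each forward edge is present independently with probability $p$.

**Theorem 4.** *(Barak–Erdős Model)* *Let $G$ follow this model with $p=\lambda/n$, where $\lambda>0$ is fixed. Then $E[F(G)]/n$ converges, $\operatorname{Var}(F(G))/n$ converges to some $\sigma^2\in(0,\infty)$, and $(F(G)-E[F(G)])/\sqrt n$ converges in distribution to $N(0,\sigma^2)$.*

*Proof.* We check each property of the model that was used above. The parent sets are independent, and for each position, sets of equal size are equally likely. A DAG has the same probability under each of its topological orderings, so (2) holds. All degrees are binomial with bounded mean, and $E[d(i)]\le(1+\lambda/n)^n\le e^\lambda$. Hence (8) holds, and $E|S_i|^2=O(1)$.

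Lemma 1 holds for the tree in which each node receives new neighbors at the times of a Poisson process of rate $\lambda$ on $(0,1)$, the earlier ones being parents (see the Appendix). The event at the end of Subsection 7.4 has positive probability in this tree.

For (16), let $w=p/(1-p)$. Given $G^v$, the parent set of $v$ equals $S$ with probability proportional to $w^{|S|}q(S)$, where $S$ may now have any size. Since $q(\emptyset)=1$,

$$E[e^{\Delta_v}\mid G^v]\le\frac{\sum_Sw^{|S|}}{\sum_Sw^{|S|}q(S)}\le(1+w)^{n-1}=O(1).$$

Corollary 1 now gives the convergence of the mean, and Subsections 7.2–7.5 apply without change. ∎

## 9 CONCLUSION

For fixed $k$, the weight that the order-modular prior gives to its own sample is asymptotically log-normal, with a log-variance proportional to $n$. The proof uses the fact that a uniform topological ordering is the ranking of a Gaussian vector conditioned on a convex cone. This makes the weight, and the effect of one parent set on it, approximately local. Our limit theorems are centered at the exact mean. We have not shown that $E[F_n]=c_kn+o(\sqrt n)$, and we do not have closed forms for $c_k$ or $\sigma_k$ when $k\ge2$.

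## Appendix

### Proof of Lemma 1

The time of the node in position $j$ differs from $j/n$ by $o(1)$ in probability, uniformly in $j$. So we may use $j/n$ as its time.

Explore the balls breadth first. Processing a node reveals its parent set and its children. Abort if more than $K$ nodes have been found, or if a node with position below $\alpha n$ has been found. Constants below depend on $K$ and $\alpha>0$.

Until we abort, the history restricts each unrevealed parent set separately, by specifying which of at most $K$ processed nodes it contains. These sets therefore remain independent, and uniform subject to their restrictions. For $j\ge\alpha n$, such a set has exactly $k$ elements with probability $1-O(1/n)$. It contains a given unprocessed earlier node with probability $O(1/n)$, and this probability is $(1+O(1/n))\,k/j$ if $j$ has not been found.

Hence, when node $i$ is processed:

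1. With probability $1-O(1/n)$, no new edge joins $i$ to a node already found. The explored graph thus remains a forest, with one tree for each root.
2. The new parents of $i$ number $k-1$ if $i$ was found as a child, and $k$ otherwise. They are independent and uniform among earlier positions. Both statements hold up to total variation error $O(1/n)$.
3. The later nodes $j$ not yet found become children of $i$ independently, with probabilities $(1+O(1/n))\,k/j$. Their scaled positions converge to a Poisson process of intensity $k/y$.

By induction on the number of processed nodes, the stopped exploration converges in distribution to the stopped exploration of independent copies of $T$. Balls in $T$ are almost surely finite and have positive times. So the limiting probability of aborting tends to zero as $K\to\infty$ and $\alpha\to0$. This proves (a).

For (b), glue $G$ and $G'$ along the nodes whose parent sets were not resampled, and mark each node as shared or as belonging to one of the two graphs. Given $J$, the glued DAG has independent uniform parent sets. Explore it from the one or two copies of $J$. Statements 1–3 still hold, except that a shared node receives two independent families of unshared children, one in each graph. Hence the marked neighborhoods converge in distribution. They determine the two shapes, which proves (b).

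In the Barak–Erdős model, unexamined pairs are independent edges with probability $\lambda/n$. Statement 1 is unchanged. Statements 2 and 3 are replaced by convergence of the new parents and children to Poisson processes of rate $\lambda$. The rest of the proof is the same. ∎
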